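# Natural Gradients Make Non-Conjugate Variational Inference Nearly as Cheap as Conjugate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient variational inference (NGVI) solves a conjugate Gaussian model with $n$ observations and $d$ latent variables in one step, at a cost of $\mathcal O(nd^2+d^3)$. For non-conjugate likelihoods, known global guarantees multiply this cost by a power of the condition number $\kappa$ or of the dimension. We show that a polylogarithmic factor suffices for smooth log-concave generalized linear models and Gaussian process models. Our algorithm keeps the canonical natural gradient update of the precision, takes a proximal natural gradient step in the mean, and tempers the posterior at the start. It converges globally at the linear rate $1-\Theta(1/\log^2\kappa)$ in every dimension, and finds the optimal full-covariance Gaussian in $\tilde{\mathcal O}(nd^2+d^3)$ operations in total. The proof rests on two global properties of the evidence lower bound: a descent inequality with a logarithmic constant, and a strengthened Polyak–Łojasiewicz inequality.

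## 1 Introduction

Gaussian variational inference (VI) replaces a posterior by the Gaussian that maximizes the evidence lower bound (ELBO). Natural gradient descent (NGD; Amari, 1998) is a standard way to solve this problem in generalized linear models and Gaussian processes (Hensman et al., 2013; Khan & Lin, 2017; Salimbeni et al., 2018). With a conjugate likelihood, a single exact step returns the posterior. Without conjugacy, the method is often observed to remain fast, even on badly conditioned problems.

Wu & Gardner (2024) proved an $\mathcal O(1/T)$ rate for stochastic NGVI with conjugate likelihoods. They also showed that the objective is non-convex in the expectation parameter for logistic and Poisson regression. Their work raises three questions. Does the ELBO have some other property, such as a Polyak–Łojasiewicz (PL) inequality, that explains the non-conjugate case? Is its smoothness constant close to one, as their experiments suggest? And how large is the advantage of natural gradients over ordinary gradients?

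Global convergence without conjugacy has since been established (Kumar et al., 2025; Sun et al., 2025; Lai & Chen, 2026), but the bounds are far from the conjugate one. With exact expectations, Lai & Chen (2026) need $\mathcal O(\kappa^2\log\frac1\epsilon)$ NGD steps. Accelerated Euclidean gradient descent has the better bound $\mathcal O(\sqrt\kappa\log\frac1\epsilon)$ (Park et al., 2026). In a generalized linear model, each of these steps costs as much as an entire conjugate problem. Moreover, $\kappa$ typically grows linearly with $n$.

This work shows that the price of non-conjugacy is only polylogarithmic. We give a natural gradient method that needs $\mathcal O(\log^2\kappa)$ precision updates for each constant-factor reduction of the error, after a polylogarithmic warm-up. The mean updates cost no more than the precision updates, up to logarithms. The total is therefore within a polylogarithmic factor of Bayesian linear regression, or of one pass of stochastic NGVI over the data. To our knowledge, no such bound was known for any algorithm.

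| Method | Operations for logistic regression, $n\ge d$, up to logarithms |
|---|---|
| NGD (Lai & Chen, 2026) | $\kappa^2\,nd^2$ |
| Accelerated proximal gradient (Park et al., 2026) | $\sqrt\kappa\,nd^2$ |
| Cutting planes on the mean and covariance factor (Lee et al., 2015) | $nd^4+d^6$ |
| **Theorem 1** | $nd^2$ |

The analysis also answers the first two questions for these models. Once the mean is optimized, the ELBO satisfies a PL inequality in the KL divergence with an absolute constant. At the optimum, its smoothness constant relative to the KL divergence is $\mathcal O(\log\kappa)$ in every dimension, and this order is sharp.

Our algorithm is not canonical stochastic NGVI. It sums over all observations, and it assumes that low-dimensional Gaussian integrals can be evaluated. It also changes the update of the mean. Some change is necessary: we show that canonical NGD has no constant step size that is both fast and globally convergent.

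## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|v\|_M^2=v^\top Mv$. A Gaussian $q=\mathcal N(\mu,\Sigma)$ has precision $\Lambda=\Sigma^{-1}$. The KL divergence is $\mathrm D_{\mathrm{KL}}(\cdot,\cdot)$. We set $\varphi(s)=s-1-\log s\ge0$.

### 2.1 Variational Inference in Latent Gaussian Models

After an affine change of variables, a Gaussian prior on $z\in\mathbb R^d$ is $\mathcal N(0,I)$. Each observation depends on $z$ through at most $k$ linear predictors $X_i^\top z$, where $X_i$ has linearly independent columns. The posterior is proportional to $e^{-U}$, with

$$U(z)=\tfrac12\|z\|^2+\sum_{i=1}^nV_i(X_i^\top z).$$

Here $V_i$ is the $i$th negative log likelihood. Generalized linear models have $k=1$. In softmax regression, $k$ is the number of classes.

**Assumption 1.** Each $V_i$ is convex with a $B_i$-Lipschitz gradient, and $I+\sum_iB_iX_iX_i^\top\preceq\kappa I$.

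Corollary 1 below relaxes the smoothness requirement. For an inverse temperature $\beta\in(0,1]$, define

$$\ell_\beta(q)=\beta\,\mathbb E_qU-\tfrac12\log\det\Sigma,\qquad e_\beta(q)=\ell_\beta(q)-\min\ell_\beta .$$

Up to a constant, $\ell=\ell_1$ is the negative ELBO. It has a unique Gaussian minimizer $q^*=\mathcal N(\mu^*,\Sigma^*)$, because it is strongly convex in the mean and a covariance factor (Challis & Barber, 2013; Domke, 2020).

**Cost model.** We count exact arithmetic operations. Evaluating the expectation of $\nabla V_i$ or $\nabla^2V_i$ under a Gaussian of dimension at most $k$ counts as one operation. For $k=1$, these integrals are routinely computed by quadrature (Hensman et al., 2015).

### 2.2 Natural Gradient Descent for Gaussians

At inverse temperature $\beta$, let

$$g(q)=\beta\,\mathbb E_q\nabla U,\qquad H(q)=\beta\,\mathbb E_q\nabla^2U .$$

Canonical NGD is mirror descent in the expectation parameter $\omega=(\mu,\Sigma+\mu\mu^\top)$. Its mirror map $A^*$ is the negative entropy, whose Bregman divergence is the KL divergence. With step size $\gamma$, the update reads (Khan et al., 2018)

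$$\Lambda^+=(1-\gamma)\Lambda+\gamma H(q),\qquad \mu^+=\mu-\gamma(\Lambda^+)^{-1}g(q).\tag{1}$$

We measure how far the precision is from being stationary by

$$\rho(q)=\operatorname{tr}(\Sigma H)-d-\log\det(\Sigma H)=2\,\mathrm D_{\mathrm{KL}}\big(q,\mathcal N(\mu,H^{-1})\big),\qquad H=H(q).$$

## 3 Split Natural Gradient VI

### 3.1 Why the Mean Needs Its Own Step

The mean update in (1) resembles a damped Newton step, and it can overshoot in the same way.

**Proposition 1.** *Consider one-dimensional logistic regression with an even number $n\ge4$ of observations, all covariates equal to one, and balanced labels, so that $\kappa=1+n/4$. For every constant step size $\gamma\in[20\log(n)/n,\,1]$, there is an open set of initializations from which (1), with $\beta=1$, does not converge.*

For smaller step sizes, Proposition 2 below shows that the local contraction factor is at least $1-\mathcal O(\log^2(n)/n)$. Thus no constant step size makes (1) both fast and globally convergent.

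The two halves of (1) also differ in cost. For fixed $k$, a precision update takes $\mathcal O(nd^2+d^3)$ operations. While $\Sigma$ is held fixed, a natural gradient $\Sigma g$ for the mean takes only $\mathcal O(nd+d^2)$. We can therefore afford about $d$ mean steps per precision update.

### 3.2 The Algorithm

Set

$$L=6(k+\log\kappa),\qquad\gamma=\frac1{8L},\qquad\eta=\frac{2000\,d}{\gamma^2}.\tag{2}$$

One *iteration* at inverse temperature $\beta$ consists of two steps.

**Mean step.** Approximately minimize $\ell_\beta(\mathcal N(m,\Sigma))+\frac1{2\eta}\|m-\mu\|_\Lambda^2$ over $m$. The penalty is $1/\eta$ times the KL divergence to the current iterate. Precisely, find $\mu^+$ such that $q'=\mathcal N(\mu^+,\Sigma)$ satisfies

$$\|\mu^+-\mu+\eta\Sigma g(q')\|_\Lambda\le\gamma\|\mu^+-\mu\|_\Lambda .\tag{3}$$

**Precision step.** Apply the canonical update $\Lambda^+=(1-\gamma)\Lambda+\gamma H(q')$.

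> **Algorithm 1: Split NGVI**
>
> 1. Set $J=\lceil\log_2(\kappa(1+\|\nabla U(0)\|^2))\rceil$, $\mu=0$ and $\Lambda=2^{-J}\kappa I$.
> 2. *Warm-up.* For $\beta=2^{-J},2^{-J+1},\dots,\frac12$, run $\lceil2/\gamma^2\rceil$ iterations.
> 3. Run $T$ iterations at $\beta=1$ and return the last iterate $q_T$.

The mean step is a ridge-regularized fit of a generalized linear model, and any solver that achieves (3) may be used. We use natural gradient steps with Nesterov momentum, written out in §C.3.

## 4 Convergence of Split NGVI

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*

$$\ell(q_T)-\ell(q^*)\le10\,dL\,\Big(1-\frac1{64L^2}\Big)^T .\tag{4}$$

*Every mean step can be completed with $\mathcal O(dL^2\log(dL))$ evaluations of $\Sigma g$. Consequently, an ELBO gap of at most $\epsilon\in(0,1]$ is reached after*

$$N=\mathcal O\Big(L^2\log\frac{\kappa\,dL\,(1+\|\nabla U(0)\|)}{\epsilon}\Big)$$

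*precision updates, warm-up included, and $\mathcal O\big((nkd^2+d^3)\,NL^2\log(dL)\big)$ operations. For fixed $k$, the total is $\tilde{\mathcal O}(nd^2+d^3)$.*

All implied constants are absolute, and we have not optimized them. The notation $\tilde{\mathcal O}$ hides powers of logarithms of $\kappa$, $d$, $1+\|\nabla U(0)\|$ and $1/\epsilon$. The proof is in §C.

Two features of the bound deserve comment. First, the rate in (4) depends on the data only through $\log\kappa$. The design and the labels are arbitrary, and the posterior need not be close to Gaussian.

Second, subsampling cannot give stochastic NGVI a substantially better worst-case cost. One informative observation may be hidden among $n-1$ uninformative ones, so any method must read $\Omega(n)$ observations to reach a small constant gap. The usual stochastic update spends $\Theta(d^2)$ operations on each observation it reads.

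**Example 1 (Bayesian Logistic Regression).** Let $X$ be the design matrix, with rows $x_i^\top$. Here $k=1$, $B_i=\frac14$ and $\kappa=1+\frac14\|X\|^2$. This is the exact condition number of $U$, and no linear preconditioner reduces it. Indeed, $\nabla^2U$ equals $I+\frac14X^\top X$ at the origin and tends to $I$ along generic rays. Since $\|\nabla U(0)\|\le\sqrt n\,\|X\|$, Theorem 1 gives $N=\mathcal O((1+\log\kappa)^2\log(2nd\kappa/\epsilon))$. Probit and softmax regression satisfy Assumption 1 with $B_i=1$.

**Application to Gaussian Process Classification.** Consider a sparse variational Gaussian process with $d\le n$ inducing variables $u$ and fixed hyperparameters (Hensman et al., 2015). Put $z=K_{uu}^{-1/2}u$ and $x_i=K_{uu}^{-1/2}K_{uf_i}$. Then $f_i\mid z\sim\mathcal N(x_i^\top z,s_i^2)$ with $s_i^2=K_{f_if_i}-\|x_i\|^2$. The ELBO has the form in §2.1 with

$$V_i(t)=-\mathbb E_{f\sim\mathcal N(t,s_i^2)}\log p(y_i\mid f).$$

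Gaussian smoothing preserves convexity and the curvature bound. For a bounded kernel and a logistic or probit likelihood, we get $\kappa=\mathcal O(n)$. The optimal $q(u)$ is therefore found in $\tilde{\mathcal O}(nd^2)$ operations. Without inducing points the cost is $\tilde{\mathcal O}(n^3)$. Both match the standard cost of Gaussian process regression up to logarithms.

Because $\kappa$ enters only through its logarithm, non-smooth likelihoods can be handled by very fine smoothing.

**Corollary 1.** *Let $k=1$, write $X_i=x_i$, and let each $V_i:\mathbb R\to[0,\infty)$ be convex. Put $\Delta=\sum_i\mathbb E_{\mathcal N(0,I)}V_i(x_i^\top z)$ and*

$$\Gamma=\sum_i\sup\Big\{\mathbb E_{\mathcal N(m,v)}(V_i')^2:\ \operatorname{dist}\big(m,\{V_i\le\Delta+1\}\big)\le1,\ 0<v\le2\|x_i\|^2\Big\}.$$

*Suppose both are finite, and let $B\ge\max\{2\Delta+2,\Gamma/\epsilon\}$. Run Algorithm 1 on the Moreau envelopes $V_i^B(t)=\min_p\{V_i(p)+\frac B2(p-t)^2\}$, with $\kappa=1+B\|X\|^2$, until the bound (4) is at most $\epsilon\le1$. Then the original ELBO gap is at most $2\epsilon$.*

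For Laplace, hinge and quantile losses, $V_i'$ is bounded, so the overhead remains polylogarithmic. For Poisson regression, $V_i(t)=e^t-y_it+\log y_i!$, and the Gaussian moment generating function gives

$$L=\mathcal O\Big(\max_i\|x_i\|^2+\log\frac{n(2+\max_iy_i)}{\epsilon}\Big).$$

In that case the overhead is polylogarithmic when the prior variances $\|x_i\|^2$ of the log rates are bounded.

## 5 ELBO Landscape

This section states the two properties behind Theorem 1. Both hold under Assumption 1 for every $\beta\in(0,1]$, with $L$ and $\gamma$ as in (2). Proofs are in §B.

The first says that the canonical precision update is a descent step from any starting point. The step may change the precision by an arbitrarily large factor.

**Lemma 1 (Descent).** *Let $q=\mathcal N(\mu,\Sigma)$, and let $q^+$ have mean $\mu$ and precision $(1-\gamma)\Lambda+\gamma H(q)$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\Sigma H(q)$, then*

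$$\ell_\beta(q)-\ell_\beta(q^+)\ge\frac\gamma4\Big[\sum_{\lambda_j\le3}(\lambda_j-1)^2+\sum_{\lambda_j>3}\lambda_j\Big].\tag{5}$$

*In particular:*

- *(a) if $\Lambda\preceq\beta\kappa I$, then $\ell_\beta(q)-\ell_\beta(q^+)\ge2\gamma^2\rho(q)$;*
- *(b) $H(q)\preceq\max\{3,\,32L\,e_\beta(q)\}\,\Lambda$.*

The second property is a lower bound on the objective.

**Lemma 2 (Strengthened PL inequality).** *Let $q=\mathcal N(\mu,\Sigma)$ and $q^\circ=\mathcal N(\mu^\circ,\Sigma^\circ)$ be any two Gaussians, and let $R=\|\mu^\circ-\mu\|_\Lambda$. Then*

$$\ell_\beta(q^\circ)-\ell_\beta(q)-\langle g(q),\mu^\circ-\mu\rangle+2\rho(q)\ \ge\ \frac{\|\mu^\circ-\mu\|_{H(q)}^2}{128\,(L+\sqrt L\,R)} .\tag{6}$$

Suppose the mean is optimal for the current covariance, so that $g(q)=0$. Then (6) gives $e_\beta(q)\le2\rho(q)$. This is a PL inequality in which the squared gradient norm is replaced by the KL divergence to the result of a full NGD step. By Lemma 1(a), one precision step then multiplies the gap by at most $1-\gamma^2$.

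Optimizing the mean exactly is itself an ill-conditioned problem, and the right side of (6) lets us avoid it. A precision update can increase $\|\mu-\mu^*\|_\Lambda$ by changing the norm. The right side of (6) pays for that increase, so a proximal step of size $\eta=\tilde{\mathcal O}(d)$ is enough.

Tempering keeps the gap at $\tilde{\mathcal O}(d)$ throughout. By Lemma 1(b), each proximal problem then has condition number $\tilde{\mathcal O}(d^2)$ in the norm $\|\cdot\|_\Lambda$, on the relevant sublevel set. Momentum solves it in $\tilde{\mathcal O}(d)$ steps.

The same estimates describe unmodified NGD near the optimum.

**Proposition 2.** *If $e_1(q)\le\frac1{256}$, then $\mathrm D_{\mathrm{KL}}(q,q^*)\le129L\,e_1(q)$. In the expectation parameter,*

$$\frac1{129L}\nabla^2A^*(\omega^*)\preceq\nabla^2\ell(\omega^*)\preceq(L+1)\nabla^2A^*(\omega^*).$$

*Hence (1) with step size $1/(L+1)$ converges locally, with asymptotic contraction factor at most $1-1/(129L(L+1))$. For $d=k=1$, there are models on which the precision update is locally unstable for all step sizes above $(4+o(1))/\log\kappa$ as $\kappa\to\infty$.*

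The first statement turns (4) into a bound on the KL divergence to $q^*$. The rest confirms the smoothness hypothesis of Wu & Gardner (2024) at the optimum, up to a logarithm that cannot be removed.

## 6 Related Work

Kumar et al. (2025) analyze NGVI in a square-root parameterization. Sun et al. (2025) prove an $\mathcal O(1/T)$ rate for projected mean-field NGVI through a PL inequality on a bounded domain. Guilmeau et al. (2026) study projected stochastic NGVI under several step size and batch size schedules.

The closest work is Lai & Chen (2026), who treat general smooth, strongly log-concave targets. Their global bounds are polynomial in an affine-invariant condition number. Their local bounds, which extend a one-dimensional result of Chen et al. (2023), are polylogarithmic in the condition number for fixed $d$. They show that polynomial dependence on $d$ is unavoidable for those updates on general targets. Theorem 1 is global, and it replaces $d$ in the rate by the number $k$ of predictors per observation.

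Some structure of this kind is needed for a bound on the total cost. With only pointwise access to a general target, any algorithm requires $\kappa^{1-o(1)}$ queries (Park et al., 2026).

Several ingredients of our algorithm are familiar. Alternating between the mean and the covariance appears in Seeger & Nickisch (2011) and Arridge et al. (2018). KL-proximal steps appear in Khan et al. (2015). The criterion (3) is of the relative-error type introduced by Rockafellar (1976), and the warm-up is analogous to interior-point path following. Doikov et al. (2023) reuse one Hessian for about $d$ gradient steps.

The analysis also has precedents. Lattimore & György (2023) track $\|\mu-\mu^*\|_\Lambda^2$ under a Gaussian-smoothed Newton update in bandit optimization. Li et al. (2023) analyze momentum under non-uniform smoothness. Our precision step resembles the iterations that compute Lewis weights with polylogarithmically many leverage score computations (Cohen & Peng, 2015; Fazel et al., 2022). Those problems have homogeneous losses and no mean to optimize.

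## 7 Conclusion

For smooth log-concave latent Gaussian models with a bounded number of predictors per observation, full-covariance variational inference costs the same as conjugate inference, up to logarithms. The canonical natural gradient update of the precision is globally stable at step sizes of order $1/\log\kappa$. The precision it produces is also a good enough preconditioner to make the mean updates cheap. It remains open whether a single-loop mini-batch method attains the same bound, and whether the dependence on the prior variance in Poisson regression can be made logarithmic.

## A Gaussian Averages of the Hessian

Fix $\beta$ and $q=\mathcal N(\mu,\Sigma)$. We work in the coordinates in which $q$ is standard normal, and set $u(\zeta)=\beta U(\mu+\Sigma^{1/2}\zeta)$.

Write $u=u_0+\sum_{i=1}^nu_i$. The prior term $u_0$ is quadratic with Hessian $P=\beta\Sigma$. Each other $u_i$ depends only on the projection of $\zeta$ onto a subspace of dimension at most $k$. By Assumption 1, almost everywhere,

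$$0\preceq\nabla^2u_i\preceq M_i:=\beta B_i\Sigma^{1/2}X_iX_i^\top\Sigma^{1/2},\qquad\sum_iM_i\preceq\kappa P .\tag{7}$$

For $\zeta\sim\mathcal N(0,I)$ and symmetric $S\succ0$, define

$$\mathcal E(\delta,S)=\mathbb E\,u(\delta+S\zeta),\qquad\mathcal H(\delta,S)=\mathbb E\,\nabla^2u(\delta+S\zeta).$$

In these coordinates, $\ell_\beta(\mathcal N(\delta,S^2))=\mathcal E(\delta,S)-\log\det S$ up to a constant. Put $\bar g=\Sigma^{1/2}g(q)$ and $\bar H=\mathcal H(0,I)=\Sigma^{1/2}H(q)\Sigma^{1/2}$.

Since $u$ is convex, $\mathcal E$ is jointly convex. By Jensen's inequality, it is also monotone: $\mathcal E(\delta,S)\le\mathcal E(\delta,S')$ whenever $S^2\preceq S'^2$.

For symmetric $E$, let $\psi(\tau)=\mathcal E(\tau\delta,I+\tau E)$. Stein's identity and dominated convergence give, as long as $I+\tau E\succ0$,

$$\psi'(0)=\langle\bar g,\delta\rangle+\operatorname{tr}(\bar HE),\qquad\psi''(\tau)=\mathbb E\,\|\delta+E\zeta\|^2_{\nabla^2u(\tau\delta+(I+\tau E)\zeta)} .\tag{8}$$

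We use one tail bound. If $w$ is standard normal in dimension at most $k$, then by the choice of $L$,

$$\mathbb P(\|w\|^2>L)\le\mathbb E\big[\|w\|^2\mathbf 1\{\|w\|^2>L\}\big]\le e^{-L/4}\,\mathbb E\big[\|w\|^2e^{\|w\|^2/4}\big]\le2k\,2^{k/2}e^{-L/4}\le\frac1\kappa .\tag{9}$$

The next lemma is the only part of the convergence analysis that uses the low-dimensional structure of the likelihood terms.

**Lemma 3.**

*(a) For all $\delta$, $S\succ0$ and symmetric $E$,*
$$\mathbb E\,\|E\zeta\|^2_{\nabla^2u(\delta+S\zeta)}\le L\operatorname{tr}\big(\mathcal H(\delta,S)E^2\big).$$

*(b) If $\|\delta\|\le\frac1{4\sqrt L}$ and $\|S-I\|\le\frac1{4L}$, then $\frac12\bar H\preceq\mathcal H(\delta,S)\preceq2\bar H$.*

*Proof.* (a) The matrix $G_i=\nabla^2u_i(\delta+S\zeta)$ is a function of $\Pi\zeta$ for an orthogonal projection $\Pi$ of rank at most $k$. Moreover,

$$\mathbb E[\zeta\zeta^\top\mid\Pi\zeta]=\Pi\zeta\zeta^\top\Pi+I-\Pi\preceq\max\{1,\|\Pi\zeta\|^2\}\,I .$$

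Split according to whether $\|\Pi\zeta\|^2\le L$, and use (9) on the complement. This gives

$$\mathbb E\,\|E\zeta\|_{G_i}^2\le L\operatorname{tr}(\mathbb E[G_i]E^2)+\kappa^{-1}\operatorname{tr}(M_iE^2).$$

By (7), the last terms sum to at most $\operatorname{tr}(PE^2)$. The prior contributes another $\operatorname{tr}(PE^2)$. The claim follows because $L\ge2$.

(b) Let $a=\frac1{4L}\le\frac1{24}$. The matrix $\nabla^2u_i$ is a function of the orthonormal coordinates $y$ on a subspace of dimension at most $k$. Under $\mathcal N(0,I)$, $y$ is standard normal. Under $\mathcal N(\delta,S^2)$, it is $\mathcal N(\delta_i,S_i^2)$ with $\|\delta_i\|\le a\sqrt L$ and $\|S_i-I\|\le a$.

With $w=S_i^{-1}(y-\delta_i)$, the log ratio of the two densities is

$$\tfrac12(\|y\|^2-\|w\|^2)-\log\det S_i .$$

Suppose that $\|y\|^2\le L$ or $\|w\|^2\le L$. Then $\|y-w\|\le2a\sqrt L/(1-a)$. Since $k\le L/6$, the log ratio is at most

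$$\frac{2aL}{(1-a)^2}+\frac{ka}{1-a}\le0.6<\log2$$

in absolute value. Splitting on the event $\|w\|^2\le L$ and using (9), we obtain

$$\mathbb E\,\nabla^2u_i(\delta+S\zeta)\preceq2\,\mathbb E\,\nabla^2u_i(\zeta)+M_i/\kappa .$$

Summing over $i$ and adding $P$ gives $\mathcal H(\delta,S)\preceq2\bar H$ by (7). Splitting on $\|y\|^2\le L$ gives $\bar H\preceq2\mathcal H(\delta,S)$ in the same way. ∎

## B Proofs for §5

We keep the notation of §A.

### B.1 Proof of Lemma 1

Let $E$ be symmetric with $\|E\|\le\frac1{4L}$. By (8) and both parts of Lemma 3, the function $\tau\mapsto\mathcal E(0,I+\tau E)$ has second derivative at most $2L\operatorname{tr}(\bar HE^2)$ on $[0,1]$. Hence

$$\mathcal E(0,I+E)-\mathcal E(0,I)\le\operatorname{tr}\big(\bar H(E+LE^2)\big).\tag{10}$$

Choose a basis in which $\bar H=\operatorname{diag}(\lambda_j)$, and set

$$t_j=\gamma(\lambda_j-1),\qquad t_j'=\min\{t_j,2\gamma\}\in[-\gamma,2\gamma],\qquad E=\operatorname{diag}\big((1+t_j')^{-1/2}-1\big).$$

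The new covariance is $\operatorname{diag}((1+t_j)^{-1})\preceq(I+E)^2$. By monotonicity, its value of $\mathcal E$ is at most $\mathcal E(0,I+E)$.

Since $\gamma\le\frac1{48}$, Taylor's theorem gives $|E_{jj}|\le0.52|t_j'|$ and $E_{jj}\le-t_j'/2+0.4\,t_j'^2$. Thus $\|E\|\le\frac1{4L}$. Since $L\ge6$, we also have $2(E_{jj}+LE_{jj}^2)\le-t_j'+Lt_j'^2$.

The log-determinant term changes by $\frac12\sum_j\log(1+t_j)\le\frac12\sum_jt_j$. With (10), we get

$$2\big(\ell_\beta(q^+)-\ell_\beta(q)\big)\le\sum_j\big[\lambda_j(-t_j'+Lt_j'^2)+t_j\big].$$

If $\lambda_j\le3$, then $t_j'=t_j$ and the summand is at most $-\gamma(1-3L\gamma)(\lambda_j-1)^2\le-\frac\gamma2(\lambda_j-1)^2$. If $\lambda_j>3$, it is at most $\gamma\lambda_j(-2+4L\gamma+1)=-\frac\gamma2\lambda_j$. This proves (5).

For (a), the bounds $H(q)\succeq\beta I$ and $\Lambda\preceq\beta\kappa I$ give $\lambda_j\ge1/\kappa$. We have

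- $\varphi(\lambda)\le\lambda$ for $\lambda>3$;
- $\varphi(\lambda)\le(\lambda-1)^2$ for $\frac12\le\lambda\le3$;
- $\varphi(\lambda)\le\log\kappa\le L(\lambda-1)^2$ for $\frac1\kappa\le\lambda<\frac12$.

Therefore $\rho(q)=\sum_j\varphi(\lambda_j)$ is at most $L$ times the bracket in (5). Part (a) follows from $\gamma/(4L)=2\gamma^2$.

For (b), the left side of (5) is at most $e_\beta(q)$. So every $\lambda_j>3$ is at most $4e_\beta(q)/\gamma=32L\,e_\beta(q)$. ∎

### B.2 Proof of Lemma 2

In the coordinates of §A, write $q^\circ=\mathcal N(\delta,S^2)$, so that $\|\delta\|=R$. Let

$$\Phi=\mathcal E(\delta,S)-\mathcal E(0,I)-\langle\bar g,\delta\rangle .$$

We bound $\Phi$ from below in two ways. First, convexity and (8) give

$$\Phi\ge\operatorname{tr}\big(\bar H(S-I)\big).\tag{11}$$

For the second bound, let $E$ have the eigenvectors of $S$ and the eigenvalues $\min\{s-1,1\}$, where $s$ runs over the eigenvalues of $S$. Then $\|E\|\le1$ and $(I+E)^2\preceq S^2$. Put

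$$\psi(\tau)=\mathcal E(\tau\delta,I+\tau E),\qquad t=\frac1{4(L+\sqrt L\,R)} .$$

For $\tau\in[0,t]$, Lemma 3(b) applies to $\mathcal H_\tau=\mathcal H(\tau\delta,I+\tau E)$. Using $\|a+b\|_M^2\ge\frac12\|a\|_M^2-\|b\|_M^2$ in (8), and then Lemma 3, we obtain

$$\psi''(\tau)\ge\tfrac12\|\delta\|^2_{\mathcal H_\tau}-L\operatorname{tr}(\mathcal H_\tau E^2)\ge\tfrac14\|\delta\|_{\bar H}^2-2L\operatorname{tr}(\bar HE^2).$$

Monotonicity and convexity give

$$\mathcal E(\delta,S)-\mathcal E(0,I)\ge\psi(1)-\psi(0)\ge\frac{\psi(t)-\psi(0)}t .$$

By Taylor's theorem and $tL\le\frac14$,

$$\Phi\ge\operatorname{tr}\big(\bar H(E-\tfrac14E^2)\big)+\tfrac t8\|\delta\|_{\bar H}^2 .\tag{12}$$

Add $\frac34$ of (11) to $\frac14$ of (12). The result is $\Phi\ge\operatorname{tr}(\bar H\chi(S))+\frac t{32}\|\delta\|_{\bar H}^2$, where

$$\chi(s)=\begin{cases}s-1-\frac1{16}(s-1)^2,&s\le2,\\[2pt]\chi(2)+\frac34(s-2),&s>2.\end{cases}$$

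We claim that $\chi(s)\ge2(\sqrt s-1)$. For $s\le2$, this follows from the identity $2(\sqrt s-1)=s-1-(s-1)^2/(1+\sqrt s)^2$. For $s>2$, it follows because the slope of $2\sqrt s$ is below $\frac34$.

Set $Q=S^{1/2}$. Since $\bar H\succ0$, the claim gives

$$\ell_\beta(q^\circ)-\ell_\beta(q)-\langle\bar g,\delta\rangle=\Phi-\log\det S\ge2\big[\operatorname{tr}(\bar H(Q-I))-\log\det Q\big]+\tfrac t{32}\|\delta\|_{\bar H}^2 .$$

Over $Q\succ0$, the bracket is minimized at $Q=\bar H^{-1}$, where it equals $-\rho(q)$. Returning to the original coordinates gives (6). ∎

### B.3 Proof of Proposition 2

Use the coordinates of §A at $q^*$ with $\beta=1$. Stationarity gives $\bar g=0$, $\bar H=I$ and $\rho(q^*)=0$. Let $q=\mathcal N(\delta,S^2)$, and let $s_j$ be the eigenvalues of $S$. Inequalities (6) and (11) give

$$e_1(q)\ge\frac{\|\delta\|^2}{128(L+\sqrt L\|\delta\|)},\qquad e_1(q)\ge\sum_j\varphi(s_j).$$

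Suppose $e_1(q)\le\frac1{256}$. The first inequality forces $\|\delta\|\le\sqrt L$, and hence $\|\delta\|^2\le256L\,e_1(q)$. The second forces $s_j\le2$, and hence $(s_j-1)^2\le4\varphi(s_j)$. Therefore

$$\mathrm D_{\mathrm{KL}}(q,q^*)=\tfrac12\|\delta\|^2+\sum_j\big[\varphi(s_j)+\tfrac12(s_j-1)^2\big]\le(128L+3)\,e_1(q).$$

This proves the first statement. Both sides vanish to first order at $q^*$, so it also gives the lower bound on the Hessian.

For the upper bound, consider the curve $(\tau\delta,I+\tau E)$ at $\tau=0$. The second derivative of $\mathrm D_{\mathrm{KL}}(\cdot,q^*)$ is $\|\delta\|^2+2\|E\|_{\mathrm F}^2$. By (8) and Lemma 3(a), the second derivative of $\ell$ is at most $2\|\delta\|^2+(2L+1)\|E\|_{\mathrm F}^2$. The ratio is at most $L+1$, and at a common stationary point it does not depend on the parameterization.

The Jacobian of mirror descent with step size $\gamma$ at $\omega^*$ is $I-\gamma\nabla^2A^*(\omega^*)^{-1}\nabla^2\ell(\omega^*)$. This gives the local rate.

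For sharpness, let $\kappa>2$, let $Z$ be standard normal with density $\phi$, and choose $t$ with $(\kappa-1)\mathbb P(|Z|>t)=1$. Then $t^2\sim2\log\kappa$. Take the single likelihood term $V(z)=\frac{\kappa-1}2(|z|-t/\sqrt2)_+^2$. By symmetry, a zero mean stays zero, and

$$H(\Lambda)=1+(\kappa-1)\,\mathbb P\big(|Z|>t\sqrt{\Lambda/2}\big).$$

Thus $\Lambda^*=2$. Since $2\phi(t)\ge t\,\mathbb P(|Z|>t)$, we have $H'(2)=-(\kappa-1)t\phi(t)/2\le-t^2/4$. The derivative $1-\gamma+\gamma H'(2)$ of the update is below $-1$ whenever $\gamma\ge8/t^2$. ∎

## C Proof of the Main Theorem

Throughout the algorithm, $\Lambda\preceq\beta\kappa I$. Indeed, this holds initially, $H\preceq\beta\kappa I$, and $\beta$ only increases. So Lemma 1(a) always applies.

Define the potential

$$W_\beta(q)=e_\beta(q)+\gamma^2(1+\gamma)\,r(q),\qquad r(q)=\frac{\|\mu-\mu^*\|_\Lambda^2}{2\eta}.$$

At every temperature, $\mu^*$ denotes the optimal mean for $\beta=1$.

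### C.1 One Iteration

**Lemma 4.** *Let $q^\circ$ be a Gaussian with mean $\mu^*$ and $\xi:=e_\beta(q^\circ)\le dL$. If $W_\beta(q)\le10dL$ and $\Lambda\preceq\beta\kappa I$, then one iteration produces $q^+$ with*

$$W_\beta(q^+)\le(1-\gamma^2)W_\beta(q)+\gamma^2\xi\le10dL .$$

*Proof.* Let $e,e',e^+$ and $r,r',r^+$ be the values of $e_\beta$ and $r$ at $q,q',q^+$. Write

$$g=g(q'),\qquad s=\mu^+-\mu,\qquad R=\|\mu^+-\mu^*\|_\Lambda .$$

By (3), $s=-\eta\Sigma g+v$ for some $v$ with $\|v\|_\Lambda\le\gamma\|s\|_\Lambda$.

*The mean step.* Convexity in the mean gives

$$e-e'\ge-\langle g,s\rangle=\frac{\|s\|_\Lambda^2-v^\top\Lambda s}\eta\ge0 .$$

Expanding the square, we also have

$$\begin{aligned}R^2&=\|\mu-\mu^*\|_\Lambda^2+2s^\top\Lambda(\mu^+-\mu^*)-\|s\|_\Lambda^2\\&\le\|\mu-\mu^*\|_\Lambda^2-2\eta\langle g,\mu^+-\mu^*\rangle+2\gamma\|s\|_\Lambda R-\|s\|_\Lambda^2 .\end{aligned}$$

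The last two terms sum to at most $\gamma^2R^2$. Hence

$$(1-\gamma^2)r'\le r-\langle g,\mu^+-\mu^*\rangle .\tag{13}$$

*The landscape inequalities.* Apply Lemma 2 to $q'$ and $q^\circ$:

$$b:=\xi-e'+\langle g,\mu^+-\mu^*\rangle+2\rho(q')\ \ge\ \frac{\|\mu^+-\mu^*\|^2_{H(q')}}{128(L+\sqrt L\,R)}\ \ge\ 0 .\tag{14}$$

Lemma 1(a) gives $2\gamma^2\rho(q')\le e'-e^+$. Add $b$ to both sides of (13) and multiply by $\gamma^2$. We obtain

$$\begin{aligned}e^++\gamma^2\big[(1-\gamma^2)r'+b\big]&\le(1-\gamma^2)e'+\gamma^2r+\gamma^2\xi\\&\le(1-\gamma^2)W_\beta(q)+\gamma^2\xi\ \le\ 10dL .\end{aligned}\tag{15}$$

The second inequality uses $e'\le e$ and $(1-\gamma^2)(1+\gamma)\ge1$.

*The change of norm.* All terms on the left of (15) are nonnegative. By the choice of $\eta$,

$$R^2=2\eta r'\le\frac{20\,dL\,\eta}{\gamma^2(1-\gamma^2)}=\frac{L\eta^2}{100(1-\gamma^2)},$$

so $R\le0.11\,\eta\sqrt L$. The precision update and (14) now give

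$$r^+=(1-\gamma)r'+\frac\gamma{2\eta}\|\mu^+-\mu^*\|^2_{H(q')}\le(1-\gamma)r'+\frac8\eta\Big(1+\frac R{\sqrt L}\Big)b\le(1-\gamma)r'+0.9\,b .$$

Thus $(1+\gamma)r^+\le(1-\gamma^2)r'+b$, and $W_\beta(q^+)$ is at most the left side of (15). ∎

### C.2 Tempering and the Rate

Adding a constant to $U$ changes neither the algorithm nor the gaps. So assume $\min U=U(\hat z)=0$. We need two estimates.

First, let $\tilde q$ be the law of $(z+\hat z)/2$ for $z\sim q$. Convexity gives $\mathbb E_{\tilde q}U\le\frac12\mathbb E_qU$, so

$$\min\ell_\beta\le\ell_\beta(\tilde q)\le\ell_\beta(q)-\tfrac\beta2\,\mathbb E_qU+d\log2 .$$

Also $\min\ell_{2\beta}\ge\min\ell_\beta$, because $U\ge0$. It follows that

$$\beta\,\mathbb E_qU\le2e_\beta(q)+2d,\qquad e_{2\beta}(q)\le3e_\beta(q)+2d .\tag{16}$$

In particular, $U(\mu^*)\le\mathbb E_{q^*}U\le2d$.

Second, $U(z)\ge\frac12\|z-\hat z\|^2$ implies $\min\ell_\beta\ge\frac d2(1+\log\beta)$. Since $\nabla^2U\preceq\kappa I$, every $m$ satisfies

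$$e_\beta\big(\mathcal N(m,(\beta\kappa)^{-1}I)\big)\le\beta U(m)+\tfrac d2\log\kappa .\tag{17}$$

Taking $m=\mu^*$ gives, at every temperature, a comparator for Lemma 4 with $\xi\le2d+dL/12\le dL$.

We now show by induction that $W_\beta\le10dL$ at the start of every temperature. Strong convexity gives

$$U(0)\le\tfrac12\|\nabla U(0)\|^2,\qquad\|\hat z\|\le\|\nabla U(0)\|,\qquad\|\mu^*-\hat z\|^2\le2U(\mu^*)\le4d .$$

By (17) and the choice of $J$, the initial Gaussian has $e_\beta\le\frac12+dL/12$ and $\|\mu-\mu^*\|_\Lambda^2\le8d$. This proves the base case.

After $\lceil2/\gamma^2\rceil$ iterations, Lemma 4 gives $W_\beta\le10dL\exp(-2)+dL\le2.4\,dL$. By (16), doubling $\beta$ then gives $W_{2\beta}\le3W_\beta+2d\le10dL$. This completes the induction.

At $\beta=1$, take $q^\circ=q^*$, so that $\xi=0$. Lemma 4 yields

$$e_1(q_T)\le W_1(q_T)\le10dL(1-\gamma^2)^T,$$

which is (4).

### C.3 Cost of the Mean Step

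Let $\mathcal N(\mu,\Sigma)$ be the current iterate, and define

$$f(x)=e_\beta\big(\mathcal N(\mu+\Sigma^{1/2}x,\Sigma)\big)+\frac{\|x\|^2}{2\eta}.$$

For $\mu^+=\mu+\Sigma^{1/2}x$, condition (3) reads $\eta\|\nabla f(x)\|\le\gamma\|x\|$. The function $f$ is nonnegative and $\frac1\eta$-strongly convex. By §C.2, $f(0)\le F:=10dL$.

By Lemma 1(b), $\nabla^2f\preceq KI$ on the convex set $\mathcal C=\{f\le12F\}$, where $K=4000\,dL^2$. A gradient step of size at most $1/K$ from a point of $\mathcal C$ decreases $f$ along the whole segment, so it stays in $\mathcal C$. Therefore

$$f\big(y-\nabla f(y)/K\big)\le f(y)-\frac{\|\nabla f(y)\|^2}{2K}\qquad\text{for all }y\in\mathcal C.\tag{18}$$

Let $\theta=(K\eta)^{-1/2}$. Starting from $x=v=0$, run the accelerated method of Nesterov (2004):

$$y=\frac{x+\theta v}{1+\theta},\qquad x^+=y-\frac{\nabla f(y)}K,\qquad v^+=(1-\theta)v+\theta y-\theta\eta\nabla f(y).$$

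Smoothness is known only on $\mathcal C$, so we check that the usual proof stays there. Let $x^*$ minimize $f$, and set

$$\Psi=f(x)-f(x^*)+\frac{\|v-x^*\|^2}{2\eta}.$$

Initially, $\Psi=\Psi_0\le2(f(0)-f(x^*))\le2F$. Assume inductively that $\Psi\le\Psi_0$.

*The point $y$ lies in $\mathcal C$.* We have $f(x)\le f(x^*)+\Psi_0\le2F$, so (18) gives $\|\nabla f(x)\|^2\le2K\Psi\le4KF$. Strong convexity gives $\|v-x\|^2\le4\eta\Psi$, so $\|y-x\|^2\le\theta^2\|v-x\|^2\le8F/K$. On the segment from $x$ to $y$, up to a first exit from $\mathcal C$, Taylor's theorem gives

$$f\le2F+\sqrt{32}\,F+4F<12F .$$

Hence the segment never exits $\mathcal C$.

*The potential contracts.* Let $w=(1-\theta)v+\theta y$, and note that $\theta(w-x^*)=\theta(y-x^*)+(1-\theta)(y-x)$. Then

$$\frac{\|v^+-x^*\|^2}{2\eta}=\frac{\|w-x^*\|^2}{2\eta}-\big\langle\nabla f(y),\,\theta(y-x^*)+(1-\theta)(y-x)\big\rangle+\frac{\|\nabla f(y)\|^2}{2K}.$$

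Insert the three inequalities

$$\begin{aligned}\|w-x^*\|^2&\le(1-\theta)\|v-x^*\|^2+\theta\|y-x^*\|^2,\\\langle\nabla f(y),y-x^*\rangle&\ge f(y)-f(x^*)+\|y-x^*\|^2/(2\eta),\\\langle\nabla f(y),y-x\rangle&\ge f(y)-f(x),\end{aligned}$$

and add (18). The result is $\Psi^+\le(1-\theta)\Psi$, which completes the induction.

*The stopping criterion.* The segment from $0$ to $x^*$ lies in $\mathcal C$, so $\Psi_0\le K\|x^*\|^2$. After $j$ steps,

$$\|\nabla f(x)\|^2\le2K^2\exp(-\theta j)\,\|x^*\|^2 .$$

Once $j\ge\theta^{-1}\log(8K^2\eta^2/\gamma^2)$, we have $\eta\|\nabla f(x)\|\le\frac\gamma2\|x^*\|$. Since $\|x-x^*\|\le\eta\|\nabla f(x)\|$, we also have $\|x\|\ge\frac12\|x^*\|$. Hence (3) holds after $\mathcal O(dL^2\log(dL))$ steps.

*The operation count.* In each iteration, computing $H$, the matrices $X_i^\top\Sigma X_i$ and a factor of $\Sigma$ costs $\mathcal O(nkd^2+d^3)$. A Cholesky factor may replace $\Sigma^{1/2}$ above, since this only rotates $x$. Each evaluation of $\nabla f$ then costs $\mathcal O(nkd+d^2)$. The number of iterations is

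$$N=J\lceil2/\gamma^2\rceil+\lceil\gamma^{-2}\log(10dL/\epsilon)\rceil .$$

This proves Theorem 1. ∎

## D Remaining Proofs

### D.1 Proof of Corollary 1

The envelope $V_i^B$ is convex and nonnegative, and its derivative is $B$-Lipschitz. The tangent inequality for $V_i$ gives, almost everywhere,

$$V_i-\frac{(V_i')^2}{2B}\le V_i^B\le V_i .$$

Let $q$ be the output and $\ell^B$ the smoothed objective. The last phase has $T\ge\gamma^{-2}$ iterations with $H\succeq I$. So $\Lambda\succeq(1-(1-\gamma)^T)I\succeq\frac12I$, and $x_i^\top\Sigma x_i\le2\|x_i\|^2$.

Comparing $q$ with the prior, and dropping the nonnegative KL term of the objective, gives $\sum_i\mathbb E_qV_i^B\le\Delta+1$. By Jensen's inequality, $V_i^B(x_i^\top\mu)\le\Delta+1$. Hence some $p$ satisfies

$$V_i(p)+\tfrac B2(p-x_i^\top\mu)^2\le\Delta+1 .$$

Since $B\ge2\Delta+2$, the point $x_i^\top\mu$ is within distance one of $\{V_i\le\Delta+1\}$. The definition of $\Gamma$ now gives

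$$\ell(q)\le\ell^B(q)+\frac\Gamma{2B}\le\min\ell^B+\frac{3\epsilon}2\le\min\ell+\frac{3\epsilon}2 .\qquad∎$$

### D.2 Proof of Proposition 1

Here $U(z)=z^2/2+n\log(2\cosh(z/2))$. For all $z$,

$$0\le z+\tfrac n2-U'(z)\le n\exp(-z),\qquad1\le U''(z)\le1+n\exp(-z).$$

Let $\bar\mu=\gamma n/(2(2-\gamma))$, so that $5\log n\le\bar\mu\le n/2$. We claim that (1) preserves the set

$$\Big\{(\mu,\Lambda):\ \big||\mu|-\bar\mu\big|\le1,\quad1\le\Lambda\le1+\tfrac1{4n}\Big\}$$

and flips the sign of $\mu$.

By symmetry, take $\mu>0$. Then $\mathbb E_q\exp(-z)\le\exp(-\bar\mu+\frac32)\le1/(4n^2)$. So $H$ lies in $[1,1+\frac1{4n}]$, and therefore so does $\Lambda^+$.

Also $|g-\mu-n/2|\le\frac1{4n}$ and $0\le g\le n+1$, which gives $|g/\Lambda^+-\mu-n/2|\le1$. Since $\gamma n/2=(2-\gamma)\bar\mu$, we conclude that

$$|-\mu^+-\bar\mu|\le(1-\gamma)|\mu-\bar\mu|+\gamma\le1 .$$

The set has nonempty interior. From any point in it, the mean alternates forever between neighborhoods of $\bar\mu$ and $-\bar\mu$. ∎
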